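# The Exact Region of Global Linear Convergence of ADMM on Multi-affine Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chao et al. (2026) proved that ADMM converges linearly to a local minimum of a multi-affine quadratic equality constrained problem when the quadratic coefficients are small enough. They also require either a twice differentiable Lagrangian at the limit or polyhedral constraint sets. We determine exactly how much non-convexity can be allowed. The answer is an explicit planar region for two dimensionless numbers, the normalized optimal value and the normalized initial value. Inside this region, ADMM converges to the global minimum at an explicit linear rate from the first iteration. This holds for arbitrary closed convex sets and multi-affine constraints of any degree, without subanalyticity. For every pair of distinct values outside the region, some instance violates the conclusion. At the critical optimal value the worst-case rate is $\Theta(k^{-2})$, and just above it the problem is NP-hard. The results cover locomotion planning with exact friction cones.

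## 1 Introduction

Many non-convex problems in learning and control become convex once all blocks of variables but one are frozen. Matrix factorization is one example. Another is the planning of contact forces for a legged robot, where angular momentum depends bilinearly on position and force (Meduri et al., 2023). The alternating direction method of multipliers (ADMM) suits such problems because each of its steps is a convex program.

Most guarantees for non-convex ADMM concern stationary points. Wang et al. (2019) and Themelis & Patrinos (2020) treat linear constraints, Gao et al. (2020) multi-affine ones, and Hien & Papadimitriou (2022) more general nonlinear coupling. Rates are usually expressed through a Kurdyka–Łojasiewicz exponent that has to be supplied separately (El Bourkhissi & Necoara, 2025; Lin et al., 2026). Xie et al. (2026) obtain a local linear rate under linear coupling, polyhedrality and a second-order condition.

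The closest work is Chao et al. (2026). For multi-affine quadratic constraints and subanalytic data, they prove an $o(1/k)$ rate. They improve it to an asymptotic linear rate when the quadratic coefficients are small, with a bound given up to unspecified constants. Their linear rates do not cover an active curved constraint, such as a friction cone, and they certify only local optimality. Table 1 compares their theorems with ours.

**Table 1: Guarantees for ADMM with multi-affine constraints.**

| Result | Nonsmooth terms | Smallness condition | Limit | Rate |
|---|---|---|---|---|
| Chao et al., Thm. 3.1 | subanalytic convex sets | none | stationary | $o(1/k)$ |
| Chao et al., Thm. 3.2 | the same, inactive at the limit | up to constants | local minimum | eventually linear |
| Chao et al., Thm. 3.3 | polyhedra | up to constants | local minimum | eventually linear, for a local gap |
| Theorem 3.1 below | any closed convex functions | weaker, and exact | global minimum | linear from $k=0$, explicit |

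We address the following question.

> *Exactly how much non-convexity can the constraints have if ADMM is to converge linearly to the optimal value, and what happens beyond that amount?*

Some of our ingredients are classical. A small multiplier keeps the Lagrangian convex and so certifies global optimality (Polyak, 2001; Cifuentes et al., 2022). Chavent (2009) uses curvature bounds to exclude spurious stationary points in nonlinear least squares. Our elimination of $z$ and our descent estimate follow Themelis & Patrinos (2020) and Gao et al. (2020). The new step is a sharp planar inequality (Lemma A.3). It determines the region of convergence and yields a Polyak–Łojasiewicz (PL) inequality on all of it.

## 2 Problem Setting

**Notations:** Norms are Euclidean or spectral, $DA$ is the Jacobian of $A$, and $t_+=\max\{t,0\}$.

**Definitions and assumptions:** For $x=(x_1,\dots,x_n)$ split into $n$ blocks, we study

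$$\min_{x,z}\ F(x)+\phi(z)\quad\text{s.t.}\quad A(x)+Qz=0\in\mathbb R^{n_c}.\tag{1}$$

**Definition 2.1.** The map $A$ is *multi-affine* if it is affine in each block separately. It is also *quadratic* if $A(x)_j=\frac12x^TC_jx+d_j^Tx+e_j$ with symmetric matrices $C_j$.

**Assumption 2.2.**

- $A$ is multi-affine and $Q$ has full row rank.
- $F(x)=f(x)+\sum_ig_i(x_i)$, where $f$ is $\mu$-strongly convex with locally Lipschitz gradient and each $g_i$ is proper, closed and convex.
- $\phi$ is convex, coercive and $L_\phi$-smooth.

This is weaker than the hypotheses of each theorem of Chao et al. in Table 1. Set $\ell=L_\phi/\lambda_{\min}(QQ^T)$.

**Algorithm:** The augmented Lagrangian is

$$L(x,z,w)=F(x)+\phi(z)+\langle w,A(x)+Qz\rangle+\tfrac\rho2\|A(x)+Qz\|^2,$$

and ADMM performs the updates

$$\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}L(x^{k+1}_{1:i-1},x_i,x^k_{i+1:n},z^k,w^k),\qquad i=1,\dots,n,\\
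z^{k+1}&\in\arg\min_zL(x^{k+1},z,w^k),\\
w^{k+1}&=w^k+\rho\,(A(x^{k+1})+Qz^{k+1}).
\end{aligned}$$

Write $L^k=L(x^k,z^k,w^k)$ and $r^k=A(x^k)+Qz^k$. We always take $F(x^0)<\infty$ and $\nabla\phi(z^0)+Q^Tw^0=0$. Every run satisfies both conditions from its first iteration on, so this is only a choice of indexing.

**Degree of non-convexity:** Let $p^\star$ be the optimal value of (1), and let $\underline p=\min F+\min\phi$ be its value without the coupling constraint. Define

$$\Delta_\star=p^\star-\underline p,\qquad\Delta_0=L^0-\underline p,\qquad\mathcal X=\{x:F(x)\le\min F+\Delta_0\}.$$

For $\rho>\ell$, Lemma A.2 gives $\Delta_0\ge\Delta_\star$. The set $\mathcal X$ is compact and convex. Let $\kappa>0$ and $L_f$ be Lipschitz constants of $DA$ and $\nabla f$ on $\mathcal X$, and let $J=\max_{\mathcal X}\|DA\|$. For quadratic $A$, a global Lipschitz constant of $DA$ is

$$\max_{\|w\|=1}\Big\|\sum_jw_jC_j\Big\|\le\sqrt{n_c}\,\max_j\|C_j\|.$$

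Our two dimensionless parameters are

$$\delta_\star=\frac{\Delta_\star}E,\qquad\delta_0=\frac{\Delta_0}E,\qquad\text{where }E=\frac{\mu^2}{2\kappa^2\ell}.$$

The region is described by the function

$$\psi(\delta)=\delta-\tfrac{27}4\big(\delta^{1/3}-1\big)_+^2,\qquad0\le\delta\le27.$$

It equals $\delta$ on $[0,1]$, and $\psi(\lambda^3)=(3-\lambda)^2(\lambda-\frac34)$ for $\lambda\in[1,3]$. Hence it increases strictly on $[0,\frac{27}8]$ and then decreases strictly to $\psi(27)=0$.

For $\alpha\in[0,1]$, let $\tau(\alpha)$ be the solution of $\psi(\tau)=\alpha$ on the decreasing branch. The function $\tau$ decreases continuously from $\tau(0)=27$ to $\tau(1)=\big(\frac{23-\sqrt{33}}8\big)^3\approx10.03$. By the shape of $\psi$,

$$0\le\alpha\le1\ \text{ and }\ \alpha<\delta<\tau(\alpha)\quad\Longrightarrow\quad\psi(\delta)>\alpha.\tag2$$

**Definition 2.3.** Let $\mathcal G=\{(\alpha,\beta):0\le\alpha<1,\ \alpha\le\beta<\tau(\alpha)\}$. The *degree of non-convexity* is

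$$\vartheta=\inf\{m>0:(\delta_\star/m^2,\delta_0/m^2)\in\mathcal G\}.$$

Since $\tau$ is decreasing and continuous, every $m>\vartheta$ belongs to this set, and $\vartheta<1$ exactly when $(\delta_\star,\delta_0)\in\mathcal G$. Moreover,

$$\max\{\delta_\star,\delta_0/27\}\le\vartheta^2\le\max\{\delta_\star,\delta_0/10\}.\tag3$$

## 3 Theoretical Results

All proofs are in the appendix. The rates involve the constants

$$\Lambda=L_f+\rho J^2+\kappa\sqrt{2\rho\Delta_0},\qquad K=\frac{n\Lambda^2}{\mu^2}+\frac{4\rho^2J^2}{\mu(\rho-\ell)}+\frac{\ell^2}{\rho(\rho-\ell)}.$$

> **Theorem 3.1.** Let Assumption 2.2 hold and let $\rho>\ell$. Suppose that
> $$\delta_\star<1\quad\text{and}\quad\delta_0<\tau(\delta_\star).\tag4$$
> Then all global minimizers of (1) have the same $x$-component $x^\star$, and for every $k\ge0$,
> $$L^{k+1}-p^\star\le\Big(1+\frac{(1-\vartheta)^2}K\Big)^{-1}(L^k-p^\star),$$
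> $$\frac{\mu(1-\vartheta)}2\|x^k-x^\star\|^2+\frac{\rho-\ell}2\|r^k\|^2\le L^k-p^\star.$$
> The multipliers $w^k$ converge R-linearly. So do the $z^k$ if $\phi$ is strongly convex.

Condition (4) holds whenever $\delta_\star<1$ and $\delta_0\le10$. In particular it holds if $\delta_0<1$, which can be checked without knowing $p^\star$.

To compare with Chao et al., let $\phi$ be $\mu_\phi$-strongly convex. The constants in their smallness condition are chosen, in the proof of their Theorem 3.2, so that

$$\sqrt{n_c}\,\max_j\|C_j\|\cdot L_\phi\sqrt{\frac{2\bar\Delta}{\mu_\phi\lambda_{\min}(QQ^T)}}<\mu$$

for an upper bound $\bar\Delta\ge\Delta_0$. This implies $\delta_0<\mu_\phi/L_\phi\le1$. They also require $\rho\ge4(L_\phi/\mu_\phi)\ell$. Theorem 3.1 therefore applies whenever their linear-rate theorems do, and it shows that the local minimum found there is global.

The next result describes what remains true when (4) fails.

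> **Theorem 3.2.** Let Assumption 2.2 hold and let $\rho>\ell$. Then $L^k$ decreases to a limit $\underline p+E\delta_\infty$.
>
> (a) If $\delta_\infty\le27$, then $\delta_\infty-\delta_\star\le\frac{27}4(\delta_\infty^{1/3}-1)_+^2$. Equality is attained for every value $\delta_\infty\in(1,27]$.
>
> (b) If $\delta_\star=1$ and $\delta_0<\tau(1)$, then $L^k-p^\star=O(k^{-2})$.

No condition on $(\delta_\star,\delta_0)$ weaker than (4) guarantees linear convergence to $p^\star$, apart from the trivial case $\delta_0=\delta_\star$ of an optimal start.

> **Theorem 3.3.** The following hold already for two blocks, quadratic $A$, $g_i=0$, $\phi=\frac12\|\cdot\|^2$ and $\mu=\kappa=\ell=1$, and for every $\rho>1$.
>
> (a) Let $0\le\alpha<\beta$ and $(\alpha,\beta)\notin\mathcal G$. There are an instance with quadratic $f$ and a start with $(\delta_\star,\delta_0)=(\alpha,\beta)$ such that $L^k-p^\star=\Omega(k^{-2})$. If $\alpha<1$, this run stops at a non-optimal stationary point.
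>
> (b) For every $\varepsilon>0$, there are an instance with polynomial $f$ and a start with $\delta_0<1+\varepsilon$ such that $L^k\to p^\star$ and $L^k-p^\star=\Omega(k^{-1-\varepsilon})$.

Thus, for $\delta_0\le10$, the worst-case rate is linear when $\delta_\star<1$ and $\Theta(k^{-2})$ when $\delta_\star=1$. Immediately above $1$, the exponent in the $o(1/k)$ bound of Chao et al. cannot be improved. The barrier at $1$ also applies to other algorithms.

> **Theorem 3.4.** Fix $\varepsilon>0$. It is NP-hard to approximate $p^\star$ to inverse polynomial accuracy on instances with two blocks, one quadratic constraint, quadratic costs, box constraints, and a given start with $\delta_0\le1+\varepsilon$. The hard instances have $\ell=1$, and for $\rho=2$ their constant $K$ is bounded by an absolute constant.

**Arbitrary initial points:** By Theorem 3.3, plain ADMM needs the restriction on $\delta_0$. A warm-up removes it. Continuation in the weight of the strongly convex term is an old idea, used for example by Ramlau (2003). Here Theorem 3.1 allows the weight to fall doubly exponentially.

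**Corollary 3.5.** Let Assumption 2.2 hold with $\rho>\ell$, quadratic $A$, and a global constant $\kappa$. Suppose $\delta_\star<1$ and $\delta_0>10$. Set $b_0=\delta_0$ and $b_{j+1}=\max\{1,\sqrt{b_j}/2\}$. While $b_j>1$, run ADMM from the current iterate with $b_jF$ in place of $F$, until its augmented Lagrangian is at most $b_j\min F+\min\phi+2b_jE$. There are at most $\lceil\log_2\log_2\delta_0\rceil$ such stages, and each terminates. From the resulting point, Theorem 3.1 applies to (1) with $\vartheta^2\le\max\{\delta_\star,4/5\}$.

**Other reference multipliers:** Let $A$ be quadratic, let $\phi$ be strongly convex, and suppose that $f+\langle\bar w,A\rangle$ is $\bar\mu$-strongly convex for some $\bar w$. Replacing $(f,\phi,w)$ by $(f+\langle\bar w,A\rangle,\ \phi+\langle\bar w,Q\,\cdot\rangle,\ w-\bar w)$ changes neither $L$ nor the primal iterates. So Theorem 3.1 may be applied to the new data. If $\bar w$ is the multiplier of a stationary point, the new $\delta_\star$ is zero, and (4) becomes $L^0-p^\star<27\bar\mu^2/(2\kappa^2\ell)$.

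## 4 Application in Robotics

Consider the centroidal locomotion problem in equation (6) of Chao et al. A robot of mass $m_R$ has $N$ contacts, and the horizon is $H=T\Delta t$. Block $x_i$ collects the contact forces at step $i$, and $Q=I$. Let $S_i$ be the sum of the forces at step $i$. Up to sign, the quadratic part of the constraint at step $i<T$ is

$$\frac{(\Delta t)^3}{m_R}\sum_{i'\le i-2}(i-1-i')\,S_{i'}\times S_i.\tag5$$

**Corollary 4.1.** Let the costs satisfy Assumption 2.2, let each force lie in a closed convex set, and let $\rho>L_\phi$. Suppose that $\Delta_0\le\bar c\,T$ and

$$\Delta t<t_0:=\frac{m_R\,\mu}{NH^2}\sqrt{\frac3{8L_\phi\bar c}}.$$

Then ADMM converges to the globally optimal force trajectory at the rate of Theorem 3.1, with $\vartheta\le\Delta t/t_0$.

The friction cones may be exact second-order cones and may be active at the solution. For a fixed initial cost per step $\bar c$, the admissible step scales as $H^{-2}$. The bound derived by Chao et al. scales as $H^{-5}$.

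## 5 Examples

The following instances prove Theorem 3.3. In each, $Q=1$, $\phi(z)=z^2/2$ and $g_i=0$, so that $\mu=\kappa=\ell=1$, $E=\frac12$ and $\underline p=0$. Each run starts with $w^0=-z^0=A(x^0)$.

**Example 5.1 (the edge $\delta_\star=1$).** Take $f(x)=\frac12(x_1^2+x_2^2)$, $A(x)=x_1x_2-1$ and $x^0=(t,t)$ with $t>0$.

**Example 5.2 (the edge $\delta_0=\tau(\delta_\star)$).** Let $\lambda=1+u^2\in(1,3]$ and $\xi=(x_1+x_2)/\sqrt2$, $\zeta=(x_1-x_2)/\sqrt2$. Take

$$f(x)=\tfrac12(\xi-u\lambda)^2+\tfrac12\zeta^2,\qquad A(x)=\lambda+u\xi-x_1x_2,\qquad x^0=0.$$

**Example 5.3 (above the threshold).** The blocks are $u,v\in\mathbb R^2$. For $\gamma>0$ and an integer $p\ge2$, take

$$f=\tfrac12\|u\|^2+\tfrac12\|v\|^2+\frac{u_1^{2p}}{2p},\qquad A=\langle u,v\rangle-1-\gamma,\qquad u^0=v^0=\big(t,\sqrt{\gamma-t^2}\big),$$

with $t>0$ small.

## 6 Conclusion

In terms of the optimal and initial values, condition (4) describes exactly when ADMM is guaranteed to converge linearly to the global optimum of (1) from a non-optimal start. A warm-up removes the restriction on the initial value, while any fixed relaxation of the restriction on the optimal value makes the problem NP-hard. Exactness is meant in the worst case, so a particular instance outside the region may still converge linearly. We do not claim that the constant $K$ is optimal.

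# Appendix

## A Technical Definitions and Lemmas

Throughout, Assumption 2.2 holds and $\rho>\ell$. Define

$$h(y)=\min\{\phi(z):Qz=-y\},\qquad\Phi=F+h\circ A.$$

Then $h$ is finite and convex, $\min h=\min\phi$, and $\min\Phi=p^\star$. The last minimum is attained because $\Phi$ is closed and coercive.

**Lemma A.1.** The function $h$ is $\ell$-smooth. If $\nabla\phi(z)+Q^Tw=0$ and $y=-Qz$, then $h(y)=\phi(z)$ and $\nabla h(y)=w$.

*Proof.* The conjugate $\phi^*$ is $1/L_\phi$-strongly convex. Hence $h^*(w)=\phi^*(-Q^Tw)$ is $1/\ell$-strongly convex, and $h$ is $\ell$-smooth. The hypothesis says that $z$ minimizes $\phi+\langle w,Q\,\cdot\rangle$. Thus $h(y')\ge\phi(z)+\langle w,y'-y\rangle$ for all $y'$, while $h(y)\le\phi(z)$. Both claims follow. ∎

We use the standard inequalities for smooth convex functions (Nesterov, 2004, Theorem 2.1.5):

$$\tfrac1{2\ell}\|\nabla h(y')-\nabla h(y)\|^2\le h(y')-h(y)-\langle\nabla h(y),y'-y\rangle\le\tfrac\ell2\|y'-y\|^2.\tag6$$

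In particular, $\|\nabla h(y)\|^2\le2\ell(h(y)-\min h)$. Write

$$W(x)=\nabla h(A(x)),\qquad\partial\Phi(x)=\partial F(x)+DA(x)^TW(x).$$

**Lemma A.2.** The sequence $L^k$ is non-increasing. For all $k\ge0$ we have $x^k\in\mathcal X$ and

$$\tfrac{\rho-\ell}2\|r^k\|^2\le L^k-\Phi(x^k)\le\tfrac\rho2\|r^k\|^2.\tag7$$

Moreover, there is $v^{k+1}\in\partial\Phi(x^{k+1})$ such that

$$\tfrac1{2\mu}\|v^{k+1}\|^2+\tfrac\rho2\|r^{k+1}\|^2\le K(L^k-L^{k+1}).\tag8$$

*Proof.* Let $y^k=-Qz^k$. The updates give $\nabla\phi(z^k)+Q^Tw^k=0$, so $w^k=\nabla h(y^k)$ and

$$L(x,z^k,w^k)=F(x)+h(y^k)+\langle w^k,A(x)-y^k\rangle+\tfrac\rho2\|A(x)-y^k\|^2.$$

With (6), this proves (7). Put $\hat w(x)=w^k+\rho(A(x)-y^k)$. Completing the square and using $h(y^k)-\min h\ge\|w^k\|^2/(2\rho)$ gives

$$L(x,z^k,w^k)\ge F(x)+\min\phi+\tfrac1{2\rho}\|\hat w(x)\|^2.\tag9$$

*i) Descent.* Let $\Delta x,\Delta y,\Delta w$ be the increments from $k$ to $k+1$. Each block subproblem is $\mu$-strongly convex, so the sweep over $x$ lowers $L$ by at least $\frac\mu2\|\Delta x\|^2$. The $z$-update lowers it by

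$$h(y^k)-h(y^{k+1})+\langle w^{k+1},\Delta y\rangle+\tfrac\rho2\|\Delta y\|^2\ \ge\ \tfrac1{2\ell}\|\Delta w\|^2+\tfrac\rho2\|\Delta y\|^2.$$

The $w$-update raises it by $\|\Delta w\|^2/\rho\le\|\Delta w\|^2/\ell$. Since $\|\Delta w\|\le\ell\|\Delta y\|$,

$$L^k-L^{k+1}\ge\tfrac\mu2\|\Delta x\|^2+\tfrac{\rho-\ell}2\|\Delta y\|^2.\tag{10}$$

Each intermediate point $x^{k,i}=(x^{k+1}_{1:i},x^k_{i+1:n})$ therefore has $L(x^{k,i},z^k,w^k)\le L^0$. By (9), $x^{k,i}\in\mathcal X$ and $\|\hat w(x^{k,i})\|\le\sqrt{2\rho\Delta_0}$.

*ii) Subgradient bound.* Let $\Psi(x)=\nabla f(x)+DA(x)^T\hat w(x)$. The preceding bounds give $\|\Psi(x^{k+1})-\Psi(x^{k,i})\|\le\Lambda\|\Delta x\|$. Optimality in block $i$ reads $-\Psi_i(x^{k,i})\in\partial g_i(x_i^{k+1})$. Hence the vector $u$ with blocks $u_i=\Psi_i(x^{k+1})-\Psi_i(x^{k,i})$ satisfies

$$u\in\partial F(x^{k+1})+DA(x^{k+1})^T\hat w(x^{k+1}),\qquad\|u\|\le\sqrt n\,\Lambda\|\Delta x\|.$$

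We have $\hat w(x^{k+1})=w^{k+1}+\rho\Delta y$ and $\|r^{k+1}\|=\|\Delta w\|/\rho\le\ell\|\Delta y\|/\rho$. Thus

$$\|W(x^{k+1})-\hat w(x^{k+1})\|\le\ell\|r^{k+1}\|+\rho\|\Delta y\|\le2\rho\|\Delta y\|.$$

So some $v^{k+1}\in\partial\Phi(x^{k+1})$ has norm at most $\sqrt n\Lambda\|\Delta x\|+2\rho J\|\Delta y\|$. Cauchy–Schwarz and (10) yield the first two terms of $K$ in (8). The bound on $\|r^{k+1}\|$ and (10) yield the third. ∎

**Lemma A.3 (planar inequality).** Let $a,a_\star,\omega,\omega_\star\ge0$, and put $\delta=a^2+\omega^2$ and $\alpha=a_\star^2+\omega_\star^2$. If $\delta\le27$ and

$$\delta-\alpha\le(\omega-1)(a+a_\star)^2-(\omega-\omega_\star)^2,\tag{11}$$

then $\alpha\ge\psi(\delta)$.

*Proof.* If $\omega\le1$, then $\alpha\ge\delta\ge\psi(\delta)$. Assume $\omega>1$. We twice use the fact that

$$\frac{\omega^3}{\omega-2}\ge27\quad\text{for }\omega>2,\text{ with equality only at }\omega=3,\tag{12}$$

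which follows from $\omega^3-27(\omega-2)=(\omega-3)^2(\omega+6)$.

*i) Reduction to a parabola.* Let $R=a+a_\star$, $u=a/\omega$ and $P(t)=\omega+ut-t^2/2$. Since $a^2-a_\star^2=2aR-R^2$, inequality (11) rearranges to $\omega_\star\ge P(R)$.

We claim that $P(a)\ge0$. Otherwise $a^2(\omega-2)>2\omega^2$. This forces $\omega>2$ and $\delta>\omega^3/(\omega-2)\ge27$, a contradiction.

Choose $t=R$ if $P(R)\ge0$, and otherwise let $t$ be a zero of $P$ in $[a,R]$. In both cases $\alpha\ge(t-a)^2+P(t)^2$. Expanding, with $s=t/2-u$, gives

$$\delta-\alpha\le t^2\big(\omega-1-(t/2-u)^2\big)=4(u+s)^2(\omega-1-s^2)=:g(u,s).$$

*ii) Maximization.* Fix $\delta>1$ and regard $g$ as a function on $\mathbb R^2$, with $\omega=\sqrt{\delta/(1+u^2)}$. The set $\{g>0\}$ is nonempty and bounded. So $g$ attains its maximum at a critical point where $g>0$. Using $d\omega/du=-\omega u/(1+u^2)$, the critical point equations become

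$$\omega=1+su+2s^2,\qquad2s(1+u^2)=\omega u.$$

Eliminating $\omega$ gives $(2s-u)(1-su)=0$.

If $su=1$, then $\omega=2+2s^2$ and $\delta=\omega^3/(\omega-2)$. By (12) and $\delta\le27$, we get $\omega=3$ and $s^2=\frac12$, so $u=2s$ in this case too.

Hence $u=2s$, $\omega=1+u^2$ and $\delta=\omega^3$. The maximum of $g$ is $\frac{27}4u^4=\frac{27}4(\delta^{1/3}-1)^2$. ∎

We now connect Lemma A.3 to problem (1). For $x,x'\in\mathcal X$,

$$\|A(x')-A(x)-DA(x)(x'-x)\|\le\tfrac\kappa2\|x'-x\|^2.$$

Combine this with the strong convexity of $F$ and the left inequality in (6). For every $v\in\partial\Phi(x)$, we obtain

$$\Phi(x')\ge\Phi(x)+\langle v,x'-x\rangle+\frac{\mu-\kappa\|W(x)\|}2\|x'-x\|^2+\frac{\|W(x')-W(x)\|^2}{2\ell}.\tag{13}$$

Fix a minimizer $x^\star$ of $\Phi$, a point $x$ with $\Phi(x)\le L^0$, and $v\in\partial\Phi(x)$. Both points lie in $\mathcal X$. Define

$$\delta=\frac{\Phi(x)-\underline p}E,\quad G=\delta-\delta_\star,\quad\omega=\frac{\kappa\|W(x)\|}\mu,\quad d^2=\frac{\mu\|x-x^\star\|^2}{2E},\quad\nu^2=\frac{\|v\|^2}{2\mu E},$$

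with $d,\nu\ge0$. If $x_F$ minimizes $F$, then

$$\Phi(x)-\underline p\ge\tfrac\mu2\|x-x_F\|^2+\tfrac1{2\ell}\|W(x)\|^2.$$

So $a:=\sqrt{\delta-\omega^2}$ is well defined and is at least $\sqrt{\mu/(2E)}\,\|x-x_F\|$. Define $\omega_\star$ and $a_\star$ in the same way at $x^\star$. Inequality (13) with $x'=x^\star$ and the triangle inequality give

$$G\le2\nu d+(\omega-1)d^2-(\omega-\omega_\star)^2,\qquad d\le R:=a+a_\star.\tag{14}$$

For $0<m<1$ we have $2\nu d-(1-m)d^2\le\nu^2/(1-m)$. Therefore

$$G\le\frac{\nu^2}{1-m}+B_m,\qquad B_m:=(\omega-m)_+R^2-(\omega-\omega_\star)^2.\tag{15}$$

**Lemma A.4 (PL inequalities).** In this notation:

(a) If $\vartheta<1$, then $(1-\vartheta)^2G\le\nu^2$. Equivalently, $\|v\|^2\ge2\mu(1-\vartheta)^2(\Phi(x)-p^\star)$.

(b) If $\delta_\star\le1$ and $G\le\frac1{64}$, then $G^{3/2}\le32\nu^2$.

*Proof.* We may assume $G>0$.

(a) Let $\vartheta<m<1$ and suppose that $B_m>mG$. Then $\omega>m$, and since $m<1$,

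$$G<(\omega/m-1)R^2-(\omega-\omega_\star)^2.$$

Dividing by $m^2$ shows that $(a,a_\star,\omega,\omega_\star)/m$ satisfies (11). By Definition 2.3,

$$\delta_\star/m^2<1,\qquad\delta_\star/m^2<\delta/m^2\le\delta_0/m^2<\tau(\delta_\star/m^2)\le27.$$

Lemma A.3 gives $\psi(\delta/m^2)\le\delta_\star/m^2$, which contradicts (2). Hence $B_m\le mG$, and (15) yields $(1-m)^2G\le\nu^2$. Let $m\downarrow\vartheta$.

(b) Put $\sigma=\sqrt G/16$, $m=1-\sigma$ and $\eta=\sigma+G/2$, so that $\eta\le\sqrt G/8$. Suppose that $B_m>G/2$. Then $m<\omega\le\sqrt{1+G}$, which gives $0<\omega-m\le\eta$ and $|\omega-\omega_\star|\le\sqrt\eta\,R$. It follows that

$$a^2\le1+G-m^2\le2\eta,\qquad a_\star^2\le1-\omega_\star^2\le2(1-\omega_\star)\le2\eta+2\sqrt\eta\,R.$$

Thus $R^2\le2a^2+2a_\star^2\le8\eta+4\sqrt\eta\,R$, and so $R^2\le30\eta$. But then $B_m\le30\eta^2<G/2$, a contradiction. Hence $B_m\le G/2$, and (15) gives $G\le2\nu^2/\sigma$. ∎

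## B Proofs of Theorems in Section 3

### Proof of Theorem 3.1

Apply (13) at $x^\star$ with $v=0$. By (3), $\omega_\star\le\sqrt{\delta_\star}\le\vartheta$, so

$$\Phi(x)-p^\star\ge\tfrac{\mu(1-\vartheta)}2\|x-x^\star\|^2\qquad\text{for all }x\in\mathcal X.$$

All minimizers lie in $\mathcal X$, so $x^\star$ is unique. Adding the left inequality of (7) proves the second estimate of the theorem.

Next, (7), Lemma A.4(a) and (8) give

$$L^{k+1}-p^\star\le\frac{\|v^{k+1}\|^2}{2\mu(1-\vartheta)^2}+\frac\rho2\|r^{k+1}\|^2\le\frac K{(1-\vartheta)^2}(L^k-L^{k+1}).$$

This rearranges to the first estimate.

Finally, $\|w^k-W(x^\star)\|\le\ell(\|r^k\|+J\|x^k-x^\star\|)$. If $\phi$ is strongly convex, then $z^k=\nabla\phi^*(-Q^Tw^k)$ is a Lipschitz function of $w^k$. ∎

### Proof of Theorem 3.2

By Lemma A.2, $L^k$ is non-increasing and at least $p^\star$. Hence $v^k\to0$, $r^k\to0$ and $L^k-\Phi(x^k)\to0$.

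(a) Write (14) at $x^k$, and pass to a subsequence along which the bounded scalars $a,\omega,d$ converge. In the limit, (14) holds with $\nu=0$ and $a^2+\omega^2=\delta_\infty$. If $\omega\le1$, then $\delta_\infty=\delta_\star$. Otherwise (11) holds, and Lemma A.3 gives the bound. Example 5.2, analyzed below, attains equality.

(b) Part (a) and (2) force $\delta_\infty=1$. So $\epsilon_k:=(L^k-p^\star)/E$ is at most $\frac1{64}$ for large $k$. We may assume that it is always positive.

At $x^{k+1}$, put $Z=\rho\|r^{k+1}\|^2/(2E)$. By (7) and (8),

$$G\le\epsilon_{k+1}\le G+Z,\qquad\nu^2+Z\le K(\epsilon_k-\epsilon_{k+1}).$$

One of $G$ and $Z$ is at least $\epsilon_{k+1}/2$. Using Lemma A.4(b) in the first case, we get in both cases

$$\epsilon_{k+1}^{3/2}\le91K(\epsilon_k-\epsilon_{k+1}).$$

If $\epsilon_{k+1}\ge\epsilon_k/4$, then

$$\epsilon_{k+1}^{-1/2}-\epsilon_k^{-1/2}\ge\frac{\epsilon_k-\epsilon_{k+1}}{2\epsilon_k^{3/2}}\ge\frac1{16\cdot91K}.$$

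Otherwise the left side is at least $\epsilon_k^{-1/2}\ge8$. So $\epsilon_k^{-1/2}$ grows at least linearly. ∎

### Proof of Theorem 3.3

In all three examples, $h(y)=y^2/2$, $y^k=w^k$ and $L^0=\Phi(x^0)$.

*i) Part (a) with $\alpha\ge1$.* In Example 5.1,

$$\Phi(x)=\tfrac12+\tfrac12(x_1-x_2)^2+\tfrac12x_1^2x_2^2,$$

so $(\delta_\star,\delta_0)=(1,1+t^4)$. With $\eta_k=1+w^k$ and $c_k=1+(\rho-1)\eta_k$, the updates are

$$x_1^{k+1}=\frac{c_kx_2^k}{1+\rho(x_2^k)^2},\qquad x_2^{k+1}=\frac{c_kx_1^{k+1}}{1+\rho(x_1^{k+1})^2},\qquad\eta_{k+1}=\frac{\eta_k+\rho x_1^{k+1}x_2^{k+1}}{1+\rho}.$$

Since $\eta_0=t^2$, all these quantities stay positive and $c_k\ge1$. The sequence $(s_j)=(x_2^0,x_1^1,x_2^1,\dots)$ therefore satisfies $s_{j+1}\ge s_j/(1+\rho s_j^2)$. Also $s_j^2\le\delta_0$, because $x^k\in\mathcal X$. Hence

$$s_{j+1}^{-2}\le s_j^{-2}+2\rho+\rho^2\delta_0,$$

and $L^k-p^\star\ge\frac12(x_1^kx_2^k)^2=\Omega(k^{-2})$.

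Choose $t^4=\beta-\alpha$. Append the decoupled constraint $e+z_2=0$, where $e^2=\alpha-1$, with cost $z_2^2/2$ and start $w_2^0=-z_2^0=e$. These new variables never move, and both parameters increase by $\alpha-1$.

*ii) Part (a) with $\alpha<1$.* In Example 5.2, $A=\lambda+u\xi-\xi^2/2+\zeta^2/2$. Direct substitution shows that $\nabla\Phi$ vanishes at $(\xi,\zeta)=(0,0)$ and at $(3u,0)$.

At $(3u,0)$, the multiplier is $W=1-u^2/2\in[0,1)$. Inequality (13) holds on the whole space here, so this point is the global minimizer. Evaluating $2\Phi$ at the two points gives

$$\delta_0=\lambda^3,\qquad\delta_\star=(2-u^2)^2(u^2+\tfrac14)=\psi(\lambda^3).$$

The start is feasible and stationary, and every subproblem is strongly convex. So ADMM stays at the start. This also proves the equality claim in Theorem 3.2(a).

Since $(\alpha,\beta)\notin\mathcal G$, we have $\beta\ge\tau(\alpha)$. Choose $\lambda^3=\tau(\alpha)$. Append to the first block a coordinate $x_3$ that has cost $x_3^2/2$, does not appear in $A$, and starts with $(x_3^0)^2=\beta-\tau(\alpha)$. Then $(\delta_\star,\delta_0)=(\alpha,\beta)$. The first iteration sets $x_3=0$, and nothing else ever moves.

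*iii) Part (b).* In Example 5.3,

$$\Phi=\tfrac12+\gamma+\tfrac12\|u-v\|^2+\tfrac12(\langle u,v\rangle-\gamma)^2+\frac{u_1^{2p}}{2p}.$$

The minimizers are $u=v=(0,\pm\sqrt\gamma)$, and $\delta_0=1+2\gamma+t^{2p}/p$. For small $t$, the bound $\Phi(x^k)\le L^0$ keeps every iterate near a minimizer. In particular, $|u_2^k|$ and $|v_2^k|$ lie in $[\sqrt\gamma/2,2\sqrt\gamma]$.

The $u$-update makes $(u_1+u_1^{2p-1},u_2)$ a multiple of $v^k$, and the $v$-update makes $v^{k+1}$ a multiple of $u^{k+1}$. Hence the slopes $q_k=u_1^k/u_2^k=v_1^k/v_2^k$ satisfy

$$q_k=q_{k+1}\big(1+(u_1^{k+1})^{2p-2}\big).$$

They are positive and decreasing, and $|u_1^{k+1}|\le2\sqrt\gamma\,q_k$. Thus $q_{k+1}^{-(2p-2)}-q_k^{-(2p-2)}$ is bounded above. It follows that

$$L^k-p^\star\ge\frac{(u_1^k)^{2p}}{2p}=\Omega\big(k^{-p/(p-1)}\big).$$

By (8), every cluster point is stationary for $\Phi$. There the same slope relation gives $u_1=v_1=0$. The equations $u_2=-Wv_2$ and $v_2=-Wu_2$, with $W$ near $-1$, then give $W=-1$. So every cluster point is a minimizer, and $L^k\to p^\star$. Take $p$ large and $\gamma,t$ small. ∎

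### Proof of Theorem 3.4

Computing the size $M$ of a maximum cut in a simple graph is NP-hard (Garey et al., 1976). Let the graph have $N$ vertices and Laplacian $\mathcal L$, so that $0\preceq\mathcal L\preceq NI$. Fix a rational $\gamma\in(0,\frac12]$ with $(1-\gamma)^{-2}\le1+\varepsilon$, and put $s=\gamma/(2N^2)$. Take blocks $u,v\in[0,s]^N$ and

$$f=\tfrac12\|u\|^2+\tfrac12\|v\|^2-\tfrac\gamma{2N}u^T\mathcal Lu,\qquad A=\langle u,v\rangle-1,\qquad Q=1,\qquad\phi=\tfrac12z^2.$$

We may use $\mu=1-\gamma$ and $\kappa=\ell=L_f=1$, and we have $J\le1$ and $\underline p=0$. The start $u=v=0$, $z=1$, $w=-1$ has $\Delta_0=\frac12$. So $\delta_0=(1-\gamma)^{-2}$, and $K$ is bounded by an absolute constant when $\rho=2$. Moreover,

$$\Phi=\tfrac12+\tfrac12\|u-v\|^2-\tfrac\gamma{2N}u^T\mathcal Lu+\tfrac12\langle u,v\rangle^2.$$

The convex function $u^T\mathcal Lu$ attains its maximum $s^2M$ over the box at a vertex. At that vertex, with $v=u$, the last term of $\Phi$ is at most $N^2s^4/2\le\eta/4$, where $\eta=\gamma s^2/(2N)$. Hence

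$$M-\tfrac14\le\frac{\frac12-p^\star}\eta\le M.$$

An approximation of $p^\star$ within $\eta/4=\gamma^3/(32N^5)$ therefore determines $M$. ∎

### Proof of Corollary 3.5

Replacing $F$ by $bF$, with $b\ge1$, changes $E$ to $b^2E$. The optimal gap becomes at most $b\Delta_\star$, so its normalized value is at most $\delta_\star/b<1$.

At any iterate, the gap of the augmented Lagrangian is $b(F(x)-\min F)$ plus a term that is independent of $b$ and, by (9), nonnegative. So stage $0$ starts with normalized gap at most $\delta_0/b_0=1$. Lowering the weight does not increase the gap, so stage $j+1$ starts with gap at most $2b_jE\le8b_{j+1}^2E$.

By (3), Theorem 3.1 applies at every stage, and to the final run with weight $1$, with $\vartheta^2\le\max\{\delta_\star,4/5\}$. In stage $j$ the gap tends to a limit below $b_jE$, so the stage terminates. Finally, $b_j\le\delta_0^{2^{-j}}$, and $b_j\le4$ implies $b_{j+1}=1$. This bounds the number of stages. ∎

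## C Proof of Corollary 4.1

Let $B(x)$ be the quadratic part of $A$, given by (5). Since the $C_j$ are symmetric,

$$\max_{\|w\|=1}\Big\|\sum_jw_jC_j\Big\|=2\max_{\|x\|=1}\|B(x)\|.$$

By Cauchy–Schwarz, $\sum_i\|S_i\|^2\le N\|x\|^2$ and

$$\Big\|\sum_{i'\le i-2}(i-1-i')S_{i'}\Big\|^2\le\frac{T^3}3N\|x\|^2.$$

Thus $\|B(x)\|\le(\Delta t)^3N\sqrt{T^3/3}\,\|x\|^2/m_R$, and we may take $\kappa^2=4N^2H^3(\Delta t)^3/(3m_R^2)$. With $\ell=L_\phi$ and $\Delta_0\le\bar cH/\Delta t$, this gives $\delta_0\le(\Delta t/t_0)^2$. By (3), $\vartheta\le\sqrt{\delta_0}\le\Delta t/t_0<1$, and Theorem 3.1 applies. ∎
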